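# Scalarized Compression Can Accelerate Network Linear Equation Solvers: Optimal Asymptotic Rates for Generic Data and Small Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalarized solvers of Wang, Ren, Yuan and Shi, each of $n$ nodes transmits one inner product of its $m$-dimensional state with a common compression vector. Discarding the other components is expected to slow convergence. We ask whether it can instead speed convergence up, and we determine the best asymptotic rate. The result holds for $m\ge3$, every connected undirected graph, almost every coefficient matrix, and every sufficiently small projection stepsize. Under these conditions, the compression vector alone steers the error transition matrix to any matrix of positive determinant, up to a positive factor. The optimal continuous-time rate is therefore the *mean* eigenvalue of the compressed system matrix, and a periodic compression vector attains it. This rate exceeds the average weighted degree divided by $m$, however poor the algebraic connectivity or the conditioning, and it is strictly larger than the uncompressed rate. A determinant formula gives the discrete-time optimum when the consensus stepsize is below the reciprocal of the largest Laplacian eigenvalue. The schedules are obtained by an existence argument and depend on the graph and the coefficients. For the flow, we also prove that a large acceleration requires a transient and precise tuning.

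**Index Terms:** Network linear equation; Scalar communication; Convergence rate; Controllability; Matrix semigroup

## I. Introduction

Estimation and monitoring tasks over networks often reduce to a linear equation whose rows are held by different agents. Consensus-based algorithms solve such equations using only exchanges between neighbors [2], [3]. In their standard form, every message is as long as the unknown vector.

Wang, Ren, Yuan and Shi [1] reduced every message to one real number. Their nodes transmit the component of the state along a common time-varying unit vector, and persistent excitation (PE) of this vector yields linear convergence. The scheme is presented in the monograph [4] and was extended to spatio-temporal compressors for optimization in [5]. For a related optimization flow with random directions of length $\sqrt m$, Rostami and Kia [6] obtain a rate that matches, up to constants, their Lyapunov estimate for full communication.

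These works ask how much convergence survives compression. Indeed, [1, Remark 2] argues that the compressed solver must be slower than the uncompressed one, so that any saving comes from shorter messages. The argument is natural, since at every instant and every state the compressed flow dissipates no more error energy than the uncompressed flow. However, the compression vector also changes the direction of the error, and so it is a control input.

In this paper, we determine what this input can achieve. Suppose that $m\ge3$, the coefficient matrix $H$ is generic, and the projection stepsize $s$ is sufficiently small. We prove that the largest asymptotic rate of the flow in [1] is exactly
$$
r^*=\frac{\operatorname{tr}L+s\|H\|_F^2}{nm},
$$
where $L$ is the graph Laplacian. The uncompressed rate is at most $s\lambda_{\min}(H^\top H)/n$, so the ratio of the two rates tends to infinity as $s\to0$. We also find the optimal rate of the discrete-time solver for consensus stepsizes $h<1/\lambda_{\max}(L)$. In that setting, allowing $nm$ of the compression vectors to exceed unit length gives exact termination. The update rules, edge weights and constant stepsizes of [1] are left unchanged.

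The closest network result known to us is that of Costello and Egerstedt [7], who realize prescribed linear maps, and thereby faster consensus, with freely designed time-varying weights. Products of freely chosen positive definite matrices are studied in [8], [9]. Here the only freedom is one unit vector shared by all nodes, and the dissipation cannot be switched off. Trace and determinant bounds have been approached by adding rotational noise [10] or perturbing the matrices [11], but neither option is available in [1]. Our proof uses the invariant-cone criterion for semigroups from [12], [13]. The main work is to exclude such a cone in every exterior power for the scalarized solver.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for standard basis vectors, and $\{t\}$ for the fractional part of $t$. The vector $\mathbf 1\in\mathbb R^n$ has all entries one, and $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. For a subspace $F$ with orthogonal projection $P_F$, we put $X_F=P_FX|_F$. The map induced by $M$ on the $d$th exterior power is $\wedge^dM$. The additive compound $X^{[d]}$ is defined by $\wedge^de^{tX}=e^{tX^{[d]}}$. The group $SL_N$ and the Lie algebras $\mathfrak{sl}_N,\mathfrak{gl}_N$ are real.

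## II. Problem Definition

Consider a connected undirected graph on $n$ nodes with positive edge weights $a_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Node $i$ knows the row $H_i^\top v=b_i$ of the equation $Hv=b$, where $H\in\mathbb R^{n\times m}$ and $m\ge2$.

**Assumption 1.** The matrix $H$ has rank $m$, and $Hv=b$ has a solution $v^*$.

This assumption is in force throughout. Node $i$ holds $x_i\in\mathbb R^m$ and transmits $y_i=C^\top x_i$, where $\|C\|=1$ unless stated otherwise. The flow of [1] is
$$
\dot x_i=\sum_ja_{ij}C(t)(y_j-y_i)-sH_i(H_i^\top x_i-b_i),
$$
with $C$ piecewise continuous and $s>0$. Put $N=nm$ and $\mathsf H=\operatorname{blkdiag}(H_1H_1^\top,\dots,H_nH_n^\top)$. For this flow and its discrete-time version, the error $\xi=x-\mathbf 1\otimes v^*$ satisfies
$$
\dot\xi=-\big(L\otimes C(t)C(t)^\top+s\mathsf H\big)\xi, \tag{1}
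$$
$$
\xi[k+1]=\big(I-hL\otimes C[k]C[k]^\top-s\mathsf H\big)\xi[k]. \tag{2}
$$
Let $\Phi(t)$ and $\Phi[k]$ be the transition matrices from time zero. The rates guaranteed for all initial states are
$$
r(C)=\liminf_{t\to\infty}\frac{-\ln\|\Phi(t)\|}{t},\qquad
\gamma(C)=\limsup_{k\to\infty}\|\Phi[k]\|^{1/k}.
$$
The vector $C$ is PE if the integrals, or sums, of $CC^\top$ over windows of some fixed length are uniformly positive definite.

The uncompressed solvers have $I_m$ in place of $CC^\top$. Their rates are $r_0=\lambda_{\min}(L\otimes I_m+s\mathsf H)$ and $\gamma_0=\|I-hL\otimes I_m-s\mathsf H\|$. With $\rho_m=\lambda_{\min}(H^\top H)/n$ and $j_0=\lfloor n/m\rfloor+1$, we have
$$
r_0\le\min\{s\rho_m,\lambda_{j_0}\},\qquad
\gamma_0\ge1-\min\{s\rho_m,h\lambda_{j_0}\}. \tag{3}
$$
The bounds involving $\rho_m$ follow by testing on vectors $\mathbf 1\otimes v$. For the other two, tensor the span of the first $j_0$ eigenvectors of $L$ with $\mathbb R^m$. This space has dimension greater than $n\ge\operatorname{rank}\mathsf H$, so it contains a nonzero vector of $\ker\mathsf H$.

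**Problem.** Given $L$, $H$ and the stepsizes, determine $\sup_Cr(C)$ and $\inf_C\gamma(C)$, where $C$ may not depend on $b$ or on the node states. In particular, can scalar messages give $r(C)>r_0$ or $\gamma(C)<\gamma_0$?

## III. Controllability with Scalar Communication

We treat both solvers together. In (1), hold $C$ constant on consecutive intervals of length $\tau$. The one-step matrix is then
$$
M_s(C)=
\begin{cases}
\exp\big(-\tau(L\otimes CC^\top+s\mathsf H)\big)&\text{for (1)},\\
I-hL\otimes CC^\top-s\mathsf H&\text{for (2)}.
\end{cases}
$$
A *word* is a finite sequence of unit vectors. Its *product* is the corresponding product of one-step matrices.

**Definition 1.** The solver is *controllable up to scale* if every real $N\times N$ matrix with positive determinant is a positive multiple of the product of some word.

**Assumption 2.** We have $n\ge m\ge3$. For (1), an arbitrary holding time $\tau>0$ is fixed. For (2), a stepsize $0<h<1/\lambda_n$ is fixed.

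**Theorem 1.** *Let Assumption 2 hold. There is a nonzero polynomial $p$ on $\mathbb R^{n\times m}$, depending on $L$ and on $\tau$ or $h$, with the following property. If $p(H)\ne0$, then there is $s^*>0$ such that, for every $s\in(0,s^*)$, all $M_s(C)$ with $\|C\|=1$ are positive definite and the solver is controllable up to scale.*

The excluded matrices $H$ form a set of Lebesgue measure zero. No genericity is required of the graph, and repeated Laplacian eigenvalues are allowed.

**Remark 1.** Three effects drive the proof. Slowly rotating the transmitted directions through a half turn reverses part of the disagreement between nodes and leaves their average unchanged. Withholding a direction orthogonal to two rows of $H$ lets a disagreement mode outlast the error in the average. Changing how often each direction is transmitted reorders the decay rates of the disagreement modes. Together, these effects allow slow and fast modes to be exchanged.

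## IV. Main Results

### A. Optimal Rate of the Continuous-Time Flow

**Theorem 2.** *Let $r^*=(\operatorname{tr}L+s\|H\|_F^2)/(nm)$.*

*(i) Every compression vector satisfies $\|\Phi(t)\|\ge e^{-r^*t}$ for all $t\ge0$.*

*(ii) Let Assumption 2 hold, and let $p(H)\neq0$ and $0<s<s^*$ as in Theorem 1. Then there is a PE compression vector with some period $T$, constant on each interval $[j\tau,(j+1)\tau)$, such that*
$$
\Phi(T)=e^{-r^*T}I_N.
$$
*Consequently,*
$$
\max_Cr(C)=r^*\ \ge\ r_0+\frac{\operatorname{tr}L}{nm}.
$$

Over one period, every error vector shrinks by the same factor. The optimal rate depends on the graph only through its average weighted degree, and on $H$ only through $\|H\|_F$.

### B. Optimal Rate of the Discrete-Time Solver

**Theorem 3.** *Let Assumption 2 hold, and let $p(H)\ne0$ and $0<s<s^*$ as in Theorem 1.*

*(i) The optimal convergence factor of (2) is*
$$
\inf_C\gamma(C)=\gamma^*:=\min_{\|C\|=1}\det\big(I-hL\otimes CC^\top-s\mathsf H\big)^{1/(nm)}.
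$$
*The infimum is unchanged if only periodic PE sequences are allowed. Moreover,*
$$
\gamma^*\le\det(I_n-hL)^{1/(nm)},\qquad \gamma^*\le\gamma_0-\frac{h\operatorname{tr}L}{nm}.
$$

*(ii) There is a finite sequence of compression vectors after which $x_i=v^*$ at every node, for every initial state and every consistent $b$. All but at most $nm$ of these vectors have unit length, and the others have length at most $(h\lambda_n)^{-1/2}$.*

**Remark 2.** Since $\gamma^*>0$, termination for all initial states is impossible with unit vectors in this range of stepsizes. The normalization $\|C\|=1$ adopted in [1] therefore affects the optimal rate.

### C. Limits of the Acceleration

The gain in Theorem 2 is asymptotic, uses a tuned schedule, and requires small $s$. None of these restrictions can be dropped. Let $h_M=\max_i\|H_i\|$.

**Theorem 4.** *Every compression vector in the flow (1) has the following properties.*

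*(i) For all $t\ge0$, $\ \|\Phi(t)\|\ge(2-r_0t)/(2+r_0t)$.*

*(ii) Let $0<\epsilon<1$. Suppose that one bound $\|\Phi(t)\|\le Ke^{-rt}$ holds for all $t\ge0$ and all stepsizes in $[(1-\epsilon)s,(1+\epsilon)s]$. Then $r\le sh_M^2\ln(2/\epsilon)$.*

*(iii) If $s\min_i\|H_i\|^2\ge m\lambda_n$, then $r(C)\le\lambda_n<r^*$.*

**Remark 3.** By (i), halving the worst-case error takes time at least $2/(3r_0)$, so the benefit appears at high accuracy. Under the conditions of Theorem 2(ii), relative error $\delta$ is reached in time at most $T+\ln(1/\delta)/r^*$. Without compression, it takes time $\ln(1/\delta)/r_0$. The schedule is designed offline from $L$, $H$ and the stepsizes, and then serves every right-hand side.

## V. Numerical Example

We evaluate the formulas for the network used in [1], a cycle with unit weights, $n=10$ and $m=5$. The numbers below come from the theorems and involve no simulation. Here $\operatorname{tr}L=20$, $\lambda_n=4$ and $\lambda_{j_0}=\lambda_3=2-2\cos(\pi/5)<0.382$.

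By (3), the uncompressed flow has rate below $0.382$ for *every* $H$ and *every* $s$. For generic $H$ and sufficiently small $s$, the scalarized flow attains a rate above $0.4$. At that same $s$, the uncompressed rate is at most $s\rho_m$.

For the discrete-time solver, take $h=0.2$ as in [1]. Then $\det(I-hL)=0.2\cdot0.088^2$, so $\gamma^*<0.8787$ for generic $H$ and small $s$. At the same $h$, the uncompressed solver has $\gamma_0>0.9236$ for every $s$. Asymptotically, each further decimal digit costs fewer than $18$ scalars per directed link with a tuned compression vector, and more than $144$ without compression.

## VI. Conclusions

For at least three unknowns, generic coefficients and small projection stepsizes, we have found the optimal asymptotic rates of both scalarized solvers of [1], with $h<1/\lambda_n$ in discrete time. Both rates are strictly better than their uncompressed counterparts. The proof gives no explicit value of $s^*$ and no upper bound on the period. Such estimates, efficient construction of the schedules, and the case $m=2$ remain open.

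## Appendix

### A. Two useful lemmas

Call a real square matrix *Perron* if its spectral radius is one of its eigenvalues. This property is preserved by positive scaling and by limits. We use the following theorem of Birkhoff [14]: a matrix that preserves a closed, pointed, convex cone with nonempty interior is Perron.

The first lemma is a variant of the criteria in [12], [13]. We prove it because our semigroups are not known in advance to be connected. Its first step follows a standard argument, as in [15, §7.1].

**Lemma 1.** *Let $X$ be a smooth map from the unit sphere of $\mathbb R^m$ to the symmetric traceless $N\times N$ matrices, whose values generate $\mathfrak{sl}_N$. Let $S$ be the semigroup generated by the matrices $e^{X(C)}$. Suppose that for each $1\le d<N$ there is $g\in S$ such that $\wedge^dg$ is not Perron. Then $S=SL_N$.*

*Proof.* **Interior.** For a word $\omega=(C_1,\dots,C_q)$, put $g_\omega=e^{X(C_1)}\cdots e^{X(C_q)}$. Let $T_\omega\subset\mathfrak{sl}_N$ be the space of derivatives $\dot g_\omega g_\omega^{-1}$ obtained by varying its letters. Then
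$$
T_{\omega\omega'}=T_\omega+g_\omega T_{\omega'}g_\omega^{-1}. \tag{4}
$$
The span $\mathfrak n$ of all $T_\omega$ is therefore invariant under $e^{\operatorname{ad}X(C)}$. It is also invariant under $\operatorname{ad}X(C)$, which is symmetric and hence a polynomial in its exponential. Thus $\mathfrak n$ is an ideal. It is nonzero because $X$ is not constant, so $\mathfrak n=\mathfrak{sl}_N$.

If $\dim T_\omega$ is maximal, (4) gives $g_\omega\mathfrak ng_\omega^{-1}\subset T_\omega$. The product map is then a submersion at $\omega$, so the interior $S^\circ$ is nonempty. Note that $SS^\circ\cup S^\circ S\subset S^\circ$ and $S^\top=S$.

**A vanishing minor.** Choose $g\in S^\circ$ with distinct singular values and put $a=g^\top g\in S^\circ$. Work in an orthonormal basis $f_1,\dots,f_N$ in which $a$ is diagonal with decreasing entries. Fix $d$ and put $\psi=f_1\wedge\dots\wedge f_d$. The $d$th leading principal minor is $\Delta_d(g)=\langle\psi,(\wedge^dg)\psi\rangle$.

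Suppose that $\Delta_d\ge0$ on $S$. The vectors $(\wedge^dg)\psi$, $g\in S$, generate an invariant closed convex cone. Their inner products are $\Delta_d(g^\top g')\ge0$, so the cone is pointed. Its span is invariant under the group generated by $S$, which is $SL_N$. This group acts irreducibly on $\wedge^d\mathbb R^N$, so the cone has nonempty interior. Birkhoff's theorem now contradicts the hypothesis.

Hence $\Delta_d(g_\omega)<0$ for some $\omega$. The words of that length form a connected set, and constant words have positive definite products. So $\Delta_d(g)=0$ for some $g\in S$. Replacing $g$ by $ag$, we may take $g\in S^\circ$.

**A transposition.** Write the leading $d\times d$ block of $g$ as $VV'^\top$ with $V,V'\in\mathbb R^{d\times(d-1)}$. For $j\ne d$, the minor $\Delta_j$ is a polynomial in $V$, $V'$ and the remaining entries. It is nonzero at the permutation matrix of $(d,d+1)$. After a small perturbation and rescaling, we may thus assume that $\Delta_d$ is the only vanishing leading minor of $g\in S^\circ$.

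Gaussian elimination with one $2\times2$ pivot gives $g=u^-wu^+$. Here $u^-$ and $u^+$ are unit lower and upper triangular, and $w$ is a monomial matrix with permutation $(d,d+1)$. As $q\to\infty$, both $u_q^-=a^qu^-a^{-q}$ and $u_q^+=a^{-q}u^+a^q$ tend to $I$. For large $q$, therefore,
$$
a^{q+1}wa^{q+1}=\big[a(u_q^-)^{-1}\big]\,a^qga^q\,\big[(u_q^+)^{-1}a\big]\in S^\circ .
$$
Multiplying these matrices over $d=1,\dots,N-1$ gives a monomial matrix $\Sigma\in S^\circ$ whose permutation is an $N$-cycle. Then $\Sigma^N=\pm I$, so $I\in S^\circ$. Since $SL_N$ is connected, $S=SL_N$. ∎

**Lemma 2.** *Let Assumption 2 hold, and let $X_s(C)$ be the traceless part of $\log M_s(C)$. There is a nonzero polynomial $p_0$ such that, whenever $p_0(H)\ne0$, the matrices $X_s(C)$ generate $\mathfrak{sl}_N$ for all sufficiently small $s>0$.*

*Proof.* The matrices depend on $(s,H)$ only through $\sqrt sH$, so first set $s=1$. Let $\mathcal O$ be the set of all $H\in\mathbb R^{n\times m}$ for which every $M_1(C)$ is positive definite. It is open and star-shaped about $0$. We find one $H\in\mathcal O$ for which the generated Lie algebra $\mathfrak g$ is $\mathfrak{sl}_N$.

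Let $z_1\ge\dots\ge z_N\ge0$ be the eigenvalues of $Z(C)=-\log M_1(C)$. Start with $H\in\mathcal O$ of rank $m$ and with $\|H_1\|>\dots>\|H_n\|>0$. Scale $H_1$ up for as long as $H$ remains in $\mathcal O$. Rank-one interlacing keeps $z_2$ bounded uniformly in $C$, while $\max_Cz_1\to\infty$. Fix $H$ and $C_0$ with $z_1>2z_2$, and let $v$ be the top unit eigenvector of $Z(C_0)$.

**Irreducibility.** Let $V$ be a $\mathfrak g$-invariant subspace, so that $V^\perp$ is also invariant. Both are invariant under every $\kappa L\otimes CC^\top+\mathsf H$, where $\kappa=1$ for (1) and $\kappa=h$ for (2). For $C\perp C'$, they are thus invariant under $L\otimes(CC^\top-C'C'^\top)$, under its positive spectral projection $\Pi\otimes CC^\top$, and under the product $L\otimes CC^\top$ of these two. Hence they are invariant under $\mathsf H$ and under $\Pi\otimes Q$ for every $Q\in\mathbb R^{m\times m}$.

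Each $\mathbf e_i\otimes H_i$ belongs to a simple eigenvalue of $\mathsf H$, so it lies in $V$ or in $V^\perp$. Say $\mathbf e_1\otimes H_1\in V$. Then $V$ contains $\Pi\mathbf e_1\otimes H_i$, which is not orthogonal to $\mathbf e_i\otimes H_i$. So $V$ contains every $\mathbf e_i\otimes H_i$. It therefore contains $\mathbf 1^\perp\otimes\mathbb R^m$ and every $\mathbf 1\otimes H_i$, which gives $V=\mathbb R^N$.

**Generation.** The eigenvalue $z_i-z_j$ of $\operatorname{ad}Z(C_0)$ exceeds $z_2$ exactly when $i=1\ne j$. It is below $-z_2$ exactly when $j=1\ne i$. Thus $\operatorname{ad}(vv^\top)$ is a polynomial in $\operatorname{ad}Z(C_0)$. It follows that $\mathfrak g'=\mathfrak g+\mathbb Rvv^\top$ is a Lie algebra, and it is closed under transposition.

Take a maximal subspace $V\ni v$ with $\mathfrak{gl}(V)\subset\mathfrak g'$, where operators on $V$ are extended by zero on $V^\perp$. If $V\ne\mathbb R^N$, irreducibility gives $X\in\mathfrak g$ with $X'=(I-P_V)XP_V\ne0$. This is an eigencomponent of $X$ under $\operatorname{ad}P_V$, so $X'\in\mathfrak g'$. Choose $y\in V$ with $x=X'y\ne0$. Then $xy^\top=[X',yy^\top]$ and its transpose lie in $\mathfrak g'$. Together with $\mathfrak{gl}(V)$ they generate $\mathfrak{gl}(V\oplus\mathbb Rx)$, a contradiction. Thus $\mathfrak g'=\mathfrak{gl}_N$ and $\mathfrak g=\mathfrak{sl}_N$.

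**Genericity.** Choose $N^2-1$ iterated brackets that form a basis of $\mathfrak{sl}_N$ at this $H$. Their determinant $\phi$ is a nonzero analytic function on the connected set $\mathcal O$. Let $p_0$ be its lowest nonzero homogeneous Taylor term at $0$. Then
$$
\phi(\sqrt sH)=s^{(\deg p_0)/2}\big(p_0(H)+o(1)\big)\quad\text{as } s\to0,
$$
which proves the lemma. ∎

### B. Proof of Theorem 1

Put $D=\operatorname{diag}\big((H_i^\top\mathbf e_1)^2\big)_{i=1}^n$. Define $p$ as the product of $p_0$, $\det(H^\top H)$, and the discriminants of the characteristic polynomials of $H^\top H$ and of $D_E$, where $E$ runs over the eigenspaces of $L$.

No factor vanishes identically. Only the discriminant of $D_E$ needs comment. Choose $\dim E$ independent rows of an orthonormal basis matrix of $E$. Give the corresponding entries of $D$ the values $\epsilon,\epsilon^2,\dots$, and set the others to zero. By the Courant–Fischer theorem, the eigenvalues of $D_E$ have these exact orders as $\epsilon\to0$, so they are distinct for small $\epsilon$.

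Fix $H$ with $p(H)\ne0$, and fix $1\le d<N$. By Lemmas 1 and 2, it suffices to show that for all small $s$, some word has a product $g$ with $\wedge^dg$ not Perron. Suppose that this fails along a sequence $s_\nu\to0$.

Let $\mathcal G_\nu$ consist of the positive multiples of the matrices $\wedge^dg$ at stepsize $s_\nu$. Pass to a subsequence along which the 1-Lipschitz functions $\operatorname{dist}(\cdot,\mathcal G_\nu)$ converge pointwise, and let $\mathcal G$ be the zero set of the limit. Then $\mathcal G$ is a closed semigroup, stable under positive scaling. It contains every cluster point of every sequence $G_\nu\in\mathcal G_\nu$, and *all its elements are Perron*. We construct an element that is not.

**Step 1: Projections.** Let $\hat L=\tau L$ for (1) and $\hat L=-\log(I-hL)$ for (2). This matrix has the same eigenspaces and kernel as $L$, and
$$
M_0(C)=\exp(-\hat L\otimes CC^\top),\qquad \wedge^dM_0(C)\in\mathcal G .
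$$
Let $0<\alpha_1\le\dots\le\alpha_{n-1}$ be the nonzero eigenvalues of $\hat L$. Fix positive integers $t_2,\dots,t_m$ with $\alpha_{n-1}t_a<\alpha_1t_{a+1}$ for $2\le a<m$. A real number $t_1\ge0$ and an orthonormal basis $C_1,\dots,C_m$ will be chosen later. Put
$$
W_a=\hat L\otimes C_aC_a^\top,\qquad W=\sum_at_aW_a,\qquad \mathcal N_a=(\Pi\otimes C_aC_a^\top)^{[d]}.
$$
The operators $W_a^{[d]}$ and $\mathcal N_a$ are diagonal in the basis of wedges of the vectors $u_j\otimes C_a$, where the $u_j$ form an orthonormal eigenbasis of $L$. The operator $\mathcal N_a$ counts the factors lying in $\mathbf 1^\perp\otimes C_a$.

Let $F$ be the eigenspace of the $d$th smallest eigenvalue of $W$. Let $F_-$ be the sum of the lower eigenspaces, and put $c=d-\dim F_-$. Denote by $\mu$ the smallest eigenvalue of $W^{[d]}$ and by $P$ its spectral projection. Wedging with an orthonormal basis of $F_-$ identifies $\wedge^cF$ with the range of $P$. We extend operators on this range by zero.

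For an integer $J\ge1$, apply each $C_a$ exactly $\lfloor Jt_a\rfloor$ times. This shows that
$$
\exp\big(-J(W^{[d]}-\mu I)+\{Jt_1\}W_1^{[d]}\big)\in\mathcal G. \tag{5}
$$
For every $\delta>0$, the integers $J$ with $\{Jt_1\}<\delta$ have bounded gaps. Letting $J\to\infty$ with $\{Jt_1\}\to0$ gives $P\in\mathcal G$.

**Step 2: Sign changes.** We claim that
$$
(-1)^{\mathcal N_a+\mathcal N_b}P\in\mathcal G\qquad(a\ne b). \tag{6}
$$
The argument uses the sign change of a real eigenvector around a loop [16], implemented by dragging with successive projections [17].

Suppose first that $t_a\ne t_b$, and put $\Theta=\big(\Pi\otimes(C_bC_a^\top-C_aC_b^\top)\big)^{[d]}$. Applying Step 1 to the basis rotated through an angle $\theta$ gives $P_\theta=e^{\theta\Theta}Pe^{-\theta\Theta}\in\mathcal G$. Each term of $\Theta$ replaces a factor $u_j\otimes C_a$, with $u_j\perp\mathbf 1$, by $u_j\otimes C_b$, or conversely. This changes the eigenvalue of $W^{[d]}$, so $P\Theta P=0$. Hence, as $q\to\infty$,
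$$
P_\pi P_{\pi(q-1)/q}\cdots P_0=e^{\pi\Theta}\big(Pe^{-\pi\Theta/q}P\big)^q\longrightarrow e^{\pi\Theta}P=(-1)^{\mathcal N_a+\mathcal N_b}P .
$$
If $t_a=t_b$, there is a third index $a'$ with $t_{a'}\ne t_a$, since $m\ge3$ and $t_2,\dots,t_m$ are distinct. Multiplying the elements for $(a,a')$ and $(b,a')$ proves (6).

**Step 3: Slow evolution.** We will arrange that $F=F_1\oplus F_2$ in one of two ways:

- (I) $t_1=0$, $F_-=0$, $F_1=\mathbf 1^\perp\otimes C_1$ and $F_2=\mathbf 1\otimes\mathbb R^m$.
- (II) $t_1>0$, $F_1=E\otimes C_1$ and $F_2=E'\otimes C_b$, where $b\ge2$ and $E,E'\subset\mathbf 1^\perp$ are eigenspaces of $L$.

In both cases, some $\mathcal N_a$ with $a\ge2$ is constant on the range of $P$. By (6),
$$
\Gamma:=\varepsilon\,\wedge^c\big((-I_{F_1})\oplus I_{F_2}\big)\in\mathcal G
$$
for a fixed sign $\varepsilon$. In case (I), $\varepsilon=1$.

Write $M_s(C)=M_0(C)(I-sY(C))+O(s^2)$. For (1) and (2), respectively,
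$$
Y(C)=\int_0^\tau e^{tL\otimes CC^\top}\mathsf He^{-tL\otimes CC^\top}dt,\qquad Y(C)=M_0(C)^{-1}\mathsf H .
$$
Whenever $t_a>0$, the operator $W_a$ is scalar on $F_1$ and on $F_2$. Therefore $B_i=\sum_at_aY(C_a)_{F_i}$ is a positive multiple of $\mathsf H_{F_i}$. With $B=B_1\oplus B_2$, we claim that
$$
\wedge^ce^{-uB}\in\mathcal G\qquad(u>0). \tag{7}
$$

Form an infinite word in rounds, where round $J$ contains $\lfloor Jt_a\rfloor-\lfloor(J-1)t_a\rfloor$ copies of each $C_a$. Let $C_{a_j}$ be its $j$th letter. Normalize the products of $d$th exterior powers by a factor $e^\mu$ at the end of each round. Let $U(j,i)$ be the normalized product of letters $i+1,\dots,j$ at $s=0$.

If these letters include $q$ ends of rounds, then $C_a$ occurs $qt_a+O(1)$ times among them. Thus $U(j,i)$ is uniformly bounded, and $U(j,i)(I-P)$ decays exponentially in $j-i$. Moreover, $U(j,i)$ commutes with $P$ and is a function of $\mathcal N_1$ on the range of $P$.

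Fix $0<u\le1$. By the bounded-gap property, we can choose $J_\nu$ with $s_\nu J_\nu\to u$ and $\{J_\nu t_1\}\to0$. The first $J_\nu$ rounds contain $\ell=O(u/s_\nu)$ letters, and $U(\ell,0)\to P$ by the formula in (5). Their normalized product at stepsize $s_\nu$ is
$$
U(\ell,0)-s_\nu\sum_{j=1}^{\ell}U(\ell,j-1)\,Y(C_{a_j})^{[d]}\,U(j-1,0)+O(u^2)+O(s_\nu). \tag{8}
$$
Indeed, the terms with $q\ge2$ perturbation factors have total norm at most $\sum_{q\ge2}\binom{\ell}{q}K^{2q+1}s_\nu^q=O(u^2)$, with $K$ independent of $u$ and $\nu$.

By exponential decay, replacing each $Y^{[d]}$ in (8) by $PY^{[d]}P$ changes (8) by $O(s_\nu)$. On $\wedge^cF$,
$$
PY^{[d]}P=(\operatorname{tr}Y_{F_-})P+(Y_F)^{[c]} .
$$
The scalar term and the terms from the diagonal blocks $Y_{F_1},Y_{F_2}$ commute with $\mathcal N_1$, and hence with all $U(j,i)$. The terms from the off-diagonal blocks change $\mathcal N_1$ by $\pm1$, so their contribution anticommutes with $\Gamma$. A cluster point of (8) therefore has the form
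$$
G_u=P-u(\chi P+B^{[c]})+R_u+O(u^2)\in\mathcal G .
$$
Here $\chi=\sum_at_a\operatorname{tr}Y(C_a)_{F_-}$, $R_u=O(u)$ and $\Gamma R_u\Gamma=-R_u$. It follows that
$$
\Gamma G_u\Gamma G_uP=P-2u(\chi P+B^{[c]})+O(u^2)\in\mathcal G .
$$
Replace $u$ by $u/(2q)$, take the $q$th power, and let $q\to\infty$. Removing the positive factor $e^{-u\chi}$ gives (7).

**Step 4: The case $d\le m$.** Since $m\ge3$, we can choose $C_1$ orthogonal to $H_1$ and $H_2$. Take $t_1=0$, so that (I) holds with $c=d$.

The matrix $B_2$ is a positive multiple of $H^\top H$, so its eigenvalues satisfy $0=:\eta_0<\eta_1<\dots<\eta_m$. The matrix $B_1$ is positive semidefinite and annihilates $(\mathbf e_1-\mathbf e_2)\otimes C_1$, so $\|e^{-uB_1}\|=1$. On $F$, the matrix $M_0(C_1)$ acts as $Q\oplus I$ with $0\prec Q\prec I$. By (7),
$$
\Gamma\,\wedge^d\big(Qe^{-uB_1}Q\oplus e^{-uB_2}\big)\in\mathcal G . \tag{9}
$$

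Write $\|Qe^{-uB_1}Q\|=e^{-u\zeta(u)}$. This norm lies between the constants $\lambda_{\min}(Q)^2>0$ and $\|Q\|^2<1$. The continuous function $\zeta$ therefore tends to $\infty$ as $u\to0$ and to $0$ as $u\to\infty$. Choose $u$ with $\eta_{d-1}<\zeta(u)<\eta_d$.

Every choice of the $d$ largest eigenvalues of the direct sum in (9) now takes $d-1$ from $F_2$ and exactly one from $F_1$. Thus $\Gamma=-I$ on the top eigenspace of its exterior power. All eigenvalues of (9) of maximal modulus are negative, so (9) is not Perron. This is a contradiction.

**Step 5: The case $m<d<N$.** Take $C_a=\mathbf e_a$. List the numbers $\alpha_it_a$ with $a\ge2$ as $\beta_1\le\dots\le\beta_{(n-1)(m-1)}$. Since $2\le d-m+1\le m(n-1)$, we can write
$$
d-m+1=i+j,\qquad 1\le i\le n-1,\quad 1\le j\le(n-1)(m-1).
$$
Set $t_1=\beta_j/\alpha_i$. Then $W$ has at most $d-1$ eigenvalues below $\beta_j$, and at least $d+1$ eigenvalues not exceeding $\beta_j$. By the choice of $t_2,\dots,t_m$, case (II) holds with $0<c<\dim F$.

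On $F$, the matrices $M_0(\mathbf e_1)$ and $M_0(\mathbf e_b)$ act as $e^{-\alpha}I\oplus I$ and $I\oplus e^{-\alpha'}I$, with $\alpha,\alpha'>0$. Given $\delta\ne0$, put $u=\alpha/\delta$ if $\delta>0$ and $u=-\alpha'/\delta$ if $\delta<0$. Multiply (7) by $\Gamma$ and by the exterior power of the corresponding matrix. After rescaling,
$$
\Gamma\,\wedge^c\exp\big(-u\,((B_1+\delta I)\oplus B_2)\big)\in\mathcal G . \tag{10}
$$

The matrix $B_1$ is a positive multiple of $D_E$, so its eigenvalues $\sigma_1<\dots<\sigma_{d_1}$ are distinct. Let $\eta_1\le\dots\le\eta_{d_2}$ be the eigenvalues of $B_2$. Set $\eta_l=-\infty$ for $l\le0$ and $\eta_l=+\infty$ for $l>d_2$. Exclude the finitely many $\delta$ at which the two blocks share an eigenvalue. Among the $c$ smallest eigenvalues of $(B_1+\delta I)\oplus B_2$, the number coming from the first block is then
$$
n_1(\delta)=\#\{1\le l\le d_1:\ \delta<\eta_{c+1-l}-\sigma_l\}.
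$$
The finite thresholds in this formula are strictly decreasing in $l$. At least one is finite, since $2\le c+1\le d_1+d_2$. Thus $n_1$ takes two consecutive values, each on an interval.

Choose a nonexcluded $\delta\ne0$ with $\varepsilon(-1)^{n_1(\delta)}=-1$. All eigenvalues of (10) of maximal modulus are then negative. This contradiction completes the proof. ∎

### C. Proof of Theorem 2

The matrix $L\otimes CC^\top+s\mathsf H$ has trace $Nr^*$ for every unit $C$. Liouville's formula gives $\det\Phi(t)=e^{-Nr^*t}$, and (i) follows from $\|\Phi\|^N\ge\det\Phi$.

For (ii), let $g$ be the product of the word $\mathbf e_1,\dots,\mathbf e_m$. By Theorem 1, we can append a word whose product is a positive multiple of $g^{-1}$. The combined word has some duration $T$, and its product is a positive multiple of $I$. The determinant identifies this multiple as $e^{-r^*T}$.

Repeat the word periodically. The resulting vector is PE, because each period contains every $\mathbf e_a$, and it has rate $r^*$. Finally, $\|H\|_F^2/(nm)\ge\rho_m$, so (3) gives $r^*\ge r_0+\operatorname{tr}L/(nm)$. ∎

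### D. Proof of Theorem 3

(i) Taking determinants gives $\|\Phi[k]\|\ge(\gamma^*)^k$ for every sequence of unit vectors.

Let $M_*$ be a one-step matrix of minimal determinant. Let $\Sigma\in SL_N$ permute an orthonormal eigenbasis of $M_*$ cyclically, up to signs. As in Appendix C, there is a word of some length $\ell$ that contains $\mathbf e_1,\dots,\mathbf e_m$ and has product $\kappa\Sigma$ with $\kappa>0$. For every $q\ge1$,
$$
(\kappa\Sigma M_*^q)^{2N}=\kappa^{2N}(\det M_*)^{2q}I .
$$
The corresponding periodic PE sequence has $\gamma(C)=\big(\kappa(\gamma^*)^q\big)^{1/(q+\ell)}$, which tends to $\gamma^*$ as $q\to\infty$.

The first upper bound on $\gamma^*$ follows from $0\prec M_s(C)\preceq M_0(C)$. For the second, the arithmetic–geometric mean inequality and (3) give
$$
\gamma^*\le1-\frac{h\operatorname{tr}L+s\|H\|_F^2}{N}\le\gamma_0-\frac{h\operatorname{tr}L}{N}.
$$

(ii) The smallest eigenvalue of $M_s(\rho\mathbf e_1)$ is positive at $\rho=1$ and nonpositive at $\rho=(h\lambda_n)^{-1/2}$. For some $\rho$ in this interval, the matrix $M_\circ=M_s(\rho\mathbf e_1)$ therefore has a null vector $v\ne0$.

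Suppose that the current transition matrix $\Phi$ is nonzero. By Theorem 1, some word has a product $g$ that sends a nonzero vector in the range of $\Phi$ to a multiple of $v$. Then $\operatorname{rank}(M_\circ g\Phi)<\operatorname{rank}\Phi$. At most $N$ repetitions give the zero matrix. ∎

### E. Proof of Theorem 4

Write $A(t)=L\otimes C(t)C(t)^\top+s\mathsf H$, so that $0\preceq A(t)\preceq L\otimes I_m+s\mathsf H$.

(i) Let $\xi(0)=y$ be a unit eigenvector of $L\otimes I_m+s\mathsf H$ for $r_0$, and put $\sigma=\|\xi(t)\|\le1$. We have $y^\top Ay\le r_0$ and $\int_0^t\xi^\top A\xi=(1-\sigma^2)/2$. The Cauchy–Schwarz inequality gives
$$
1-\sigma\le1-y^\top\xi(t)=\int_0^ty^\top A\xi\le\sqrt{r_0t(1-\sigma^2)/2}.
$$
Hence $2(1-\sigma)\le r_0t(1+\sigma)$, which is the claim.

(ii) Fix $t$, and let $\Phi_z$ be the transition matrix with complex stepsize $z$. It is entire in $z$, and $\|\Phi_0\|=1$ because consensus states are fixed when $z=0$. Differentiating $\|\xi\|^2$ gives
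$$
\ln\|\Phi_z\|\le th_M^2\max\{0,-\operatorname{Re}z\}.
$$
Put $z(w)=s\big(1-\epsilon(w+w^{-1})/2\big)$. By Hadamard's three-circle theorem, $f(\theta)=\max_{|w|=e^\theta}\ln\|\Phi_{z(w)}\|$ is convex. With $\theta_0=\operatorname{arcosh}(1/\epsilon)$,
$$
f(0)\le\ln K-rt,\qquad f(\theta_0)=0,\qquad f(\theta)\le tsh_M^2(\epsilon\cosh\theta-1)\quad(\theta\ge\theta_0).
$$
Comparing slopes at $\theta_0$ yields
$$
\frac{rt-\ln K}{\theta_0}\le tsh_M^2\,\epsilon\sinh\theta_0\le tsh_M^2 .
$$
Divide by $t$, let $t\to\infty$, and use $\theta_0\le\ln(2/\epsilon)$.

(iii) Split $\xi=\xi_0+\xi_1$ orthogonally with $\xi_0\in\ker\mathsf H$, and put $V=\|\xi_0\|^2-\|\xi_1\|^2$. The cross terms cancel by symmetry of $A$, so
$$
\dot V=-2\xi_0^\top A\xi_0+2\xi_1^\top A\xi_1\ge-2\lambda_n\|\xi_0\|^2+2\lambda_n\|\xi_1\|^2=-2\lambda_nV .
$$
Starting from a unit vector in $\ker\mathsf H$ gives $\|\xi(t)\|^2\ge V(t)\ge e^{-2\lambda_nt}$. Thus $r(C)\le\lambda_n$, whereas $r^*>s\min_i\|H_i\|^2/m\ge\lambda_n$. ∎

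## References

[1] L. Wang, Z. Ren, D. Yuan and G. Shi, "Distributed solvers for network linear equations with scalarized compression," arXiv:2401.06332, 2024.

[2] G. Shi, B. D. O. Anderson and U. Helmke, "Network flows that solve linear equations," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[3] S. Mou, J. Liu and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[4] L. Wang and G. Shi, "Distributed flow computing," arXiv:2612.34330, 2026.

[5] Z. Ren, L. Wang, X. Yi, X. Wang, D. Yuan, T. Yang, Z. Wu and G. Shi, "Distributed optimization by network flows with spatio-temporal compression," arXiv:2409.00002.

[6] M. Rostami and S. S. Kia, "Scalar communication via random direction refreshing for distributed optimization," arXiv:2610.05666, 2026.

[7] Z. Costello and M. Egerstedt, "From global linear computations to local interaction rules," arXiv:1311.5959, 2013.

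[8] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.

[9] M. Abdelgalil and T. T. Georgiou, "The factorization of matrices into products of positive definite factors," arXiv:2507.12560, 2025.

[10] L. Arnold, H. Crauel and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[11] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[12] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[13] E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv:2107.11475, 2021.

[14] G. Birkhoff, "Linear transformations with invariant cones," *Amer. Math. Monthly*, vol. 74, 1967.

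[15] Y. Benoist, "Propriétés asymptotiques des groupes linéaires," *Geom. Funct. Anal.*, vol. 7, 1997. English translation by I. Smilga, arXiv:1811.06009.

[16] G. Herzberg and H. C. Longuet-Higgins, "Intersection of potential energy surfaces in polyatomic molecules," *Discuss. Faraday Soc.*, vol. 35, 1963.

[17] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Phys. Rev. D*, vol. 21, 1980.
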